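# How Coarse Can Training Be? A Sampling Theorem for Learning on Neural Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discretization invariant networks are meant to be trained at one resolution and used at another. We determine how coarse the training resolution can be. A band-limited field with $d$ dimensions, $c$ channels and $M$ modes per channel needs $M$ points to be reconstructed. We prove that all Lipschitz maps on such fields can be learned from $\frac{c}{c+d}M+O(1)$ random points per training field, whatever the data distribution. Below this threshold there are two perfectly separable classes that no amount of data distinguishes. For $d\ge3$, polynomial learning rates begin at asymptotically the same threshold. Each point removed below the Nyquist number then costs, to leading order, a factor $\epsilon^{-c}$ in training set size at accuracy $\epsilon$, and every smooth network has exactly unbiased sampled gradients. For $d=1$, polynomial rates need at least $M-1$ points.

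**Keywords:** Neural fields, discretization invariance, sampling theorem, minimax rates

## 1. Introduction

A neural field (NF) can be queried anywhere, so a model that takes NFs as input must choose where to look. The NF-Nets of Wang and Golland (2022) are built from integrals, which lets one set of weights run on any discretization. Their experiments show that this does not make a trained model transfer between discretizations, and they conclude that the training discretization matters.

Convergence theorems do not say which training discretizations are adequate, because they concern a fixed network on finer and finer point sets. Sampling theory suggests that training should resolve each field. However, a learner does not need to reconstruct its training fields. It needs the relation between fields and labels, and it can look at each field in different places.

We show that learning has its own sampling threshold, the fraction $c/(c+d)$ of the Nyquist number. Across a dataset, the $d$ coordinates of a random point are worth as much as the $c$ values read there. We characterize in every dimension when learning is impossible, when it is possible but slow, and when it has a polynomial rate. Both transitions are located asymptotically for all $c$ and all $d\neq2$. For $d=2$ we locate the first and only bound the second.

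## 2. Principles of Learning from Coarse Discretizations

This section defines the learning problem and states the thresholds. Proofs are in Appendices C and D.

### 2.1. Preliminaries

Let $\Omega=\mathbb R^d/\mathbb Z^d$ and $m\ge1$. Let $V$ be the space of trigonometric polynomials $\Omega\to\mathbb R^c$ with frequencies in $\{-m,\dots,m\}^d$. Band-limited NFs (Lindell et al., 2022) lie in such spaces. Put
$$M=(2m+1)^d,\qquad W=\dim V=cM,$$
and let $B$ be the unit ball of $V$ in the $L^2$ norm. A discretization is a tuple $X\in\Omega^N$, and $A_Xf=f|_X\in\mathbb R^{cN}$. A *sampler* is a known probability law on $\Omega^N$. It is *regular* if it has a density bounded below by a positive constant, as independent uniform points do.

**Definition 1** *A task is a law of $(f,y)\in B\times[-1,1]$ with $\mathbb E[y\mid f]=\mathcal R(f)$ for a 1-Lipschitz map $\mathcal R:V\to[-1,1]$. The law $\nu$ of $f$ is arbitrary. A learner sees $n$ independent copies of $(X,f|_X,y)$, where $X$ is drawn from the sampler independently of $(f,y)$. It returns a map $\mathcal T:V\to\mathbb R$. The minimax error is*
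$$\mathcal E_n=\inf_{\text{learners}}\ \sup_{\text{tasks}}\ \mathbb E\int|\mathcal T(f)-\mathcal R(f)|\,\nu(df).$$

This is the error in the universal approximation theorem for NF-Nets. It is measured on fully resolved fields, which the learner need never have seen.

**Definition 2** *An unbiased discretization of $F:B\to\mathbb R$ is a bounded measurable function $H$ such that $\mathbb E_X H(X,f|_X)=F(f)$ for every $f\in B$.*

Constants in $O(\cdot)$ depend only on $c,d$. Constants in $\lesssim$ may also depend on $m$, $N$ and the sampler.

### 2.2. The Threshold for Learning

For weights $a=(a_1,\dots,a_N)\in(\mathbb R^c)^N$, define $\Phi(X,a)=A_X^*a\in V$, so that
$$\langle\Phi(X,a),f\rangle=\sum_{j=1}^N a_j\cdot f(x_j).\tag{1}$$
The image $S_N$ of $\Phi$ consists of the linear functionals that have an exact $N$-point quadrature rule.

**Definition 3** *Let $N_0$ be the least $N$ for which no nonzero polynomial on $V$ vanishes on $S_N$. Let $N_1\ge N_0$ be the least $N$ for which $S_N$ is dense in $V$.*

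**Theorem 4 (Sampling Threshold)** *We have*
$$\frac{c}{c+d}M\ \le\ N_0\ \le\ \frac{c}{c+d}M+c+d.$$

*(a) If $N<N_0$, there are mutually singular laws $\nu_+,\nu_-$ on $B$ under which $f|_X$ has the same distribution for every $X\in\Omega^N$. For every sampler, $\inf_n\mathcal E_n>0$.*

*(b) If $N\ge N_0$ and the sampler has a density, then every polynomial on $V$ has an unbiased discretization. The law of $(X,f|_X,y)$ determines the law of $(f,y)$, and $\mathcal E_n\to0$.*

In (a), label the two classes by opposite signs. Exchanging the labels does not change the law of the training data. On one of the two labelings, any classifier is therefore no better than chance, even if it is tested at full resolution.

The next result shows that randomly shifting a fixed point set gains almost nothing. It also shows that the count $c+d$ per point limits every smooth NF architecture with outputs in $V$.

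**Proposition 5** *Let $\mathcal M\subset B$ be a smooth submanifold of dimension $P$. If $(c+d)N<P$, the laws $\nu_\pm$ of Theorem 4(a) can be supported on $\mathcal M$. If $X$ ranges only over the translates of one point set, the same holds whenever $cN+d<P$.*

With $P=W$, a randomly shifted grid or Sobol set needs $N\ge M-d/c$. A Sobol set under nested uniform scrambling has a density, so $N_0$ points suffice for it.

### 2.3. The Cost in Training Data

**Theorem 6 (Polynomial Rates)** *For a regular sampler, $\mathcal E_n\lesssim n^{-\eta}$ for some $\eta>0$ if and only if $N\ge N_1$. Moreover,*
$$\begin{aligned}
&M-1\le N_1\le M &&\text{if } d=1,\\
&N_0\le N_1\le \tfrac{c}{c+1}M+O(m) &&\text{if } d=2,\\
&N_1=\tfrac{c}{c+d}M+O(m^{d-1}) &&\text{if } d\ge3.
\end{aligned}$$

Put $d'=d$ if $d\ge3$ and $d'=1$ if $d=2$. The next two theorems hold, with a constant $K=K(c,d)$, under the condition
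$$d\ge2,\qquad N\ge\frac{c}{c+d'}M+Km^{d-1},\qquad\text{the sampler is regular.}\tag{2}$$

**Theorem 7 (Resolution versus Data)** *Let $\beta=2+W+(W-cN)_+$. Under (2),*
$$n^{-1/\beta}\ \lesssim\ \mathcal E_n\ \lesssim\ n^{-1/(\beta+Km^{d-1})}.$$
*The lower bound holds for every $d$, $N$ and sampler.*

Since $\beta$ has order $m^d$, the two exponents agree up to a factor $1+O(1/m)$. Sampling a fraction $s\in(\frac c{c+d'},1]$ of the Nyquist number therefore requires $\epsilon^{-(2-s+o(1))W}$ training fields for error $\epsilon$. Here $\epsilon\to0$ first, and $o(1)$ refers to $m\to\infty$. For $d\ge3$ the exponent thus grows linearly as the resolution falls, stays below twice its full-resolution value, and becomes infinite below $s=c/(c+d)$.

## 3. Design of the Learner

The gradients of an NF-Net converge as its discretization is refined. The discretization bias can in fact be removed entirely, below the Nyquist number.

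**Theorem 8 (Exact Invariance in Expectation)** *Under (2), there is a linear map $F\mapsto H_F$ that gives every $F\in C^{W+1}(V)$ an unbiased discretization, with $\sup|H_F|\lesssim\|F\|_{C^{W+1}(2B)}$.*

### 3.1. Training and Inference

Let $\mathcal T_\phi$ be an NF-Net of any depth with smooth layers, and let $\mathcal L$ be a smooth loss. Apply Theorem 8 to each component of $f\mapsto\nabla_\phi\mathcal L(\mathcal T_\phi(f),y)$. The result depends only on the $N$ sampled values, their locations and the label. Its mean is exactly the gradient of the continuum loss.

The learner in Theorem 7 returns a 1-Lipschitz function of the $W$ Fourier coefficients of $f$. These coefficients form one integral layer, and an MLP can approximate the function of them uniformly on compact sets. On a test discretization $X'$ of discrepancy $D(X')$, the Koksma–Hlawka inequality bounds the additional error by a constant times $D(X')$.

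Dense prediction reduces to scalar labels. If a bounded band-limited label field $y$ is read at one independent uniform point $x$, then $y(x)\cdot e(x)$ is an unbiased label for its coefficient along a basis function $e$.

**Remark 9** *Suppose that every observed value is perturbed arbitrarily by at most a known $\delta$, for example by NF fitting error. Then the upper bound in Theorem 7 increases by $\lesssim\delta^{1/(W+2)}$.*

## 4. Examples

Table 1 evaluates the thresholds for common signal shapes. They are the same for all regular samplers. In particular, independent points drawn from a center-weighted density have the same thresholds and exponent bounds as uniform points, provided the density is bounded below.

Table 1: Points per training field as a fraction of the Nyquist number, as $m\to\infty$.

| Signal shape | $(d,c)$ | Learnable | Polynomial rate |
|---|---|---|---|
| Audio | (1,1) | 1/2 | 1 |
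| Grayscale image | (2,1) | 1/3 | between 1/3 and 1/2 |
| Color image | (2,3) | 3/5 | between 3/5 and 3/4 |
| Scalar volume | (3,1) | 1/4 | 1/4 |
| Velocity field | (3,3) | 1/2 | 1/2 |
| Radiance field | (5,4) | 4/9 | 4/9 |

## Appendix

Appendix A discusses earlier work, and Appendix B states the algebraic results that we use. Appendix C proves the results of the main text, given one lemma on quadrature rules. Appendix D proves that lemma. Appendix E lists what remains open.

## Appendix A. Related Work

**Transfer between discretizations** Wang and Golland (2022) and Kovachki et al. (2023) study a given network under refinement. Bartolucci et al. (2023) obtain exact equivalence between discretizations that are individually lossless, which here requires $N\ge M$. Sakarvadia et al. (2025) document failures of zero-shot super-resolution. Subedi and Tewari (2026) prove an impossibility theorem for fixed output grids, and upper bounds with an error floor set by the training grid. Our error tends to zero at a fixed resolution at which every discretization is lossy.

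**Learning from incomplete observations** A few points per curve suffice to estimate means and covariances (Yao et al., 2005). Bora et al. (2018) identify distributions from several kinds of lossy measurement, including Gaussian projections. Tachella et al. (2023) identify signal sets of low dimension. We allow only a fixed number of point values, and assume nothing about the distribution on $B$.

**Tomography** The criterion behind Theorem 4, that the observed directions lie in no algebraic hypersurface, is the sharp Cramér–Wold theorem of Cuesta-Albertos et al. (2007). We obtain the threshold by recognizing those directions as a secant variety. Our estimator follows the Fourier inversion approach to random coefficient models (Beran et al., 1996). The slow regime is a form of the instability of limited-data tomography (Quinto, 1993). Proposition 5 adapts the derivative count of Hilbert and Ostrowski for superpositions of functions.

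**Ranks** Bounding $N_1$ is a question about real rank. Blekherman and Teitler (2015) give $N_1\le2N_0$, which saves no points when $c\ge d$. Buczyński and Michałek (2026) remove the factor two for three-way tensors, and De Paris (2015) finds the sharp constant for complex ternary forms. The case $d=1$ reflects the known typical ranks of binary forms (Blekherman, 2015). Lemma 11 is a tool of this type, with the additional nondegeneracy that our variance bound needs. Its proof uses a degeneration in the manner of Draisma (2008).

## Appendix B. Secant Varieties

The generic rank of a complex cone is the least $N$ such that sums of $N$ of its points are Zariski dense. By Terracini's lemma, the tangent spaces at that many general points span the ambient space.

**Theorem 10** (Blomenhofer and Casarotti, 2023, Theorem 1.1) *An irreducible $G$-invariant cone of dimension $p$ in an irreducible complex $G$-module of dimension $w$ has generic rank between $w/p$ and $w/p+p$.*

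Under $t=\tan\pi x$, the trigonometric polynomials of degree at most $m$ become the functions $(1+t^2)^{-m}P(t)$ with $\deg P\le2m$. The complex Zariski closure of $S_1$ is therefore the Segre–Veronese cone in $\mathbb C^c\otimes(\mathrm{Sym}^{2m}\mathbb C^2)^{\otimes d}$. It has dimension $c+d$, and the module is irreducible under $GL_c\times GL_2^d$. Its generic rank is $N_0$, which proves the bounds on $N_0$ in Theorem 4.

We need one further consequence. For $d\ge2$, put $E=2^{d-1}$. Let $\mathcal P_L$ be the space of complex polynomials in $(z,t)\in\mathbb C^{d-1}\times\mathbb C$ of degree at most one in each $z_i$ and less than $L$ in $t$. It has dimension $EL$. For $L\ge2$, Theorem 10 and Terracini's lemma give:
$$\text{no nonzero }F\in\mathcal P_L\text{ has }F=\nabla F=0\text{ at }k\ge\tfrac{EL}{d+1}+d+1\text{ general points.}\tag{3}$$

## Appendix C. Proofs

### C.1. Proof of Theorem 4

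**Part (a).** Choose a nonzero real polynomial $Q$ vanishing on $S_N$, and a nonzero smooth function $\psi$ supported in $\frac12B$. Let $g=Q(-\nabla)\psi$. Integration by parts gives
$$\int g(f)e^{\langle\xi,f\rangle}df=Q(\xi)\int\psi(f)e^{\langle\xi,f\rangle}df.$$
This is not identically zero, so $g\ne0$. It vanishes at each $\xi=A_X^*a$. Hence the image of $g\,df$ under $A_X$ has zero Laplace transform and is the zero measure. In particular $\int g=0$. The normalized positive and negative parts of $g\,df$ are the required laws $\nu_\pm$.

Now take $\nu$ uniform on $B$, labels in $\{-1,1\}$, and $\mathcal R=\pm\epsilon g$ for a small fixed $\epsilon$. The two tasks generate identically distributed data, so $\mathcal E_n\ge\epsilon\int|g|\,d\nu$.

**Part (b).** Fix a degree $k$. As $w$ ranges over bounded measurable functions, the polynomials
$$f\mapsto\mathbb E_X\int_{|a|\le1}w(X,a)\,(a\cdot f|_X)^k\,da$$
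form a subspace of the homogeneous polynomials of degree $k$. Each has an unbiased discretization, since $f|_X$ is bounded on $B$.

Suppose a linear functional $\lambda$ annihilates this subspace, and put $Q(\xi)=\lambda(\langle\xi,\cdot\rangle^k)$. Since the sampler has a density, $Q\circ\Phi$ vanishes on a set of positive Lebesgue measure. By analyticity it vanishes everywhere, so $Q=0$ because $N\ge N_0$. Powers of linear forms span the homogeneous polynomials, so $\lambda=0$.

Thus every polynomial $P$ has an unbiased discretization $H_P$. All moments $\mathbb E[y^jP(f)]=\mathbb E[y^jH_P]$ are determined by the data law, and so is the compactly supported law of $(f,y)$.

Finally, choose finitely many polynomials that approximate every admissible $\mathcal R$ on $B$ within $\epsilon$. Return the one that minimizes the empirical mean of $H_{P^2}-2yH_P$. This bounded statistic has mean $\|P-\mathcal R\|^2_{L^2(\nu)}-\|\mathcal R\|^2_{L^2(\nu)}$. Therefore $\mathcal E_n^2\le\epsilon^2+C_\epsilon n^{-1/2}$. ∎

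### C.2. Proof of Proposition 5

Let $Z$ be the set of all $\Phi(X,a)$ with $X$ allowed. Put $k=(c+d)N$ in the first case and $k=cN+d$ in the second. A polynomial of degree at most $D$ in $\Phi(X,a)$ has degree at most $D$ in $a$, and trigonometric degree at most $mD$ in each free coordinate of $X$. The restrictions of these polynomials to $Z$ thus span a space of dimension $\lesssim D^k$.

Let $\theta\mapsto f_\theta$ be a chart of $\mathcal M$. For multi-indices $|I|\le D$, the functions
$$\xi\mapsto e^{-\langle\xi,f_\theta\rangle}\,\partial_\theta^I e^{\langle\xi,f_\theta\rangle}$$
are such polynomials, and they depend smoothly on $\theta$. There are at least $D^P/P!$ of them. Since $P>k$, they are linearly dependent on $Z$ for large $D$. On a small open set of $\theta$ where their rank is maximal, we can choose a smooth nowhere zero dependence.

This gives a nonzero differential operator $\mathcal D$ in $\theta$ with $\mathcal De^{\langle\xi,f_\theta\rangle}=0$ for all $\xi\in Z$. Choose a test function $\psi$ with $g=\mathcal D^*\psi\ne0$. Then $\int g(\theta)e^{a\cdot f_\theta|_X}d\theta=0$ for all $a$ and all allowed $X$. Conclude as in C.1(a). ∎

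### C.3. Lower Bounds in Theorems 6 and 7

Take $\nu$ uniform on $B$ and labels in $\{-1,1\}$. Given $(X,f|_X)$, the field is uniform on a section of $B$ parallel to $\ker A_X$. A section that meets $\frac12B$ contains a ball of radius $\frac12$ of its own dimension. For targets $\mathcal R,\mathcal R'$ bounded by $\frac12$, the data laws satisfy
$$\mathrm{KL}\ \lesssim\ n\,\mathbb E\big(\mathbb E[\mathcal R-\mathcal R'\mid X,f|_X]\big)^2.\tag{4}$$

**Theorem 7.** Pack $\frac12B$ with $\asymp h^{-W}$ disjoint cubes of side $h$. Let $\psi_j$ be the distance to the complement of cube $j$. Every signed sum $\sum_j\pm\psi_j$ is 1-Lipschitz. The sections have dimension at least $(W-cN)_+$, so
$$0\le\mathbb E[\psi_j\mid X,f|_X]\lesssim h^{1+(W-cN)_+},\qquad\mathbb E\psi_j\asymp h^{1+W}.$$
By (4), changing one sign gives $\mathrm{KL}\lesssim nh^\beta$. Take $h$ to be a small multiple of $n^{-1/\beta}$. Assouad's lemma (Tsybakov, 2009) gives $\mathcal E_n\gtrsim h^{-W}h^{1+W}=h$.

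**No polynomial rate when $N<N_1$.** Some $\xi\in V$ has distance $b>0$ from $S_N$. For every $X$ there is then a unit vector $v\in\ker A_X$ with $\langle\xi,v\rangle\ge b$. Fix a nonzero smooth $\psi$ supported in $\frac12B$, small enough that
$$\mathcal R_h(f)=h\,\psi(f)\cos(\langle\xi,f\rangle/h)$$
is 1-Lipschitz and bounded by $\frac12$ for all $h\le1$.

Integrating by parts $k$ times along $v$ gives $|\mathbb E[\mathcal R_h\mid X,f|_X]|\le C_kh^k$, uniformly in $X$. On the other hand, $\|\mathcal R_h\|_{L^1(\nu)}\asymp h$ for small $h$. The two-point bound for $\pm\mathcal R_h$, together with (4), gives $\mathcal E_n\ge c_kn^{-1/(2k)}$ for every $k$.

**The case $d=1$.** Any $M$ distinct points determine $f$, so $N_1\le M$. Given $2m-1=M-2$ points, choose real representatives and add $x_{2m}$ so that $\sum_jx_j=0$. The function
$$P(x)=\prod_{j=1}^{2m}\sin\pi(x-x_j)$$
vanishes on $X$, has norm at most one, and has top-frequency term $\pm2^{1-2m}\cos2\pi mx$. Work in the first channel. Pairing with $P$ shows that $\cos2\pi mx$ has distance at least $2^{-2m}$ from $S_{M-2}$. Hence $N_1\ge M-1$. ∎

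### C.4. Upper Bounds and Unbiased Discretization

The following lemma is proved in Appendix D.

**Lemma 11** *For $d$ and $N$ as in (2), there is a pair $(X^\circ,a^\circ)$ at which $\Phi=0$ and the differential of $\Phi$ is surjective, and for which*
$$r:=\operatorname{rank}A_{X^\circ}\ge\min(W,\ cN-Km^{d-1}).$$

The cone $S_N$ then contains a neighborhood of zero and so equals $V$. With $N_1\ge N_0$, this proves the estimates for $N_1$ when $d\ge2$.

Fix a Schwartz probability density $\kappa$ on $V$ whose Fourier transform $\hat\kappa$ is supported in $B$. Put $\kappa_h=h^{-W}\kappa(\cdot/h)$.

**Lemma 12** *Let $h$ be small. Suppose a real function $J(X,z;u)$ satisfies, for all $f\in B$,*
$$\int_{2B}\big|\mathbb E_XJ(X,f|_X;u)-\kappa_h(u-f)\big|\,du\le b,\qquad\mathbb E_X\int_{2B}J(X,f|_X;u)^2\,du\le v.$$
*Then $\mathcal E_n\lesssim h+b+\sqrt{v/n}$.*

**Proof** Let $q_0=\kappa_h*\nu$ and $q_1=\kappa_h*(\mathcal R\nu)$. Estimate them by the empirical means $\hat q_0$ of $J$ and $\hat q_1$ of $yJ$. All norms below are in $L^1(2B)$. By Cauchy–Schwarz, $\Delta=\|\hat q_0-q_0\|+\|\hat q_1-q_1\|$ satisfies $\mathbb E\Delta\lesssim b+\sqrt{v/n}$.

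Choose a 1-Lipschitz $\mathcal T:V\to[-1,1]$ that minimizes $\|\hat q_1-\mathcal T\hat q_0\|$ to within $h$. Searching a countable dense family makes this choice measurable. Since $\mathcal R$ is Lipschitz, $\|q_1-\mathcal Rq_0\|\lesssim h$. Comparing $\mathcal T$ with $\mathcal R$ therefore gives $\|(\mathcal T-\mathcal R)q_0\|\lesssim h+\Delta$.

For $f\in B$, the density $\kappa_h(\cdot-f)$ gives $2B$ mass at least $\frac12$. As $\mathcal T-\mathcal R$ is 2-Lipschitz,
$$\tfrac12\int|\mathcal T-\mathcal R|\,d\nu\le\|(\mathcal T-\mathcal R)q_0\|+Ch.\qquad∎$$

**A polynomial rate when $N\ge N_1$.** By density and compactness, for each $\eta>0$ there is a finite $\varrho$ such that every point of $B$ is at distance less than $\eta$ from $\{\Phi(X,a):|a|\le\varrho\}$. The infimum of these $\varrho$ is a semialgebraic function of $\eta$, since $\Phi$ is polynomial in $a$ and in sines and cosines of the coordinates. It is therefore less than $\eta^{-C}$ for small $\eta$ (Bochnak et al., 1998, Section 2.6).

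By scaling, each $\xi$ with $|\xi|\le1/h$ has a pair $(X_\xi,a_\xi)$ with
$$|\Phi(X_\xi,a_\xi)-\xi|<\eta/h,\qquad|a_\xi|\le\eta^{-C}/h.$$
These pairs can be chosen measurably from a finite set. On the ball $U_\xi$ of radius $\eta^{C+1}$ around $X_\xi$, we still have $|\Phi(X,a_\xi)-\xi|\lesssim\eta/h$. Define
$$J(X,z;u)=\operatorname{Re}\,(2\pi)^{-W}\int\hat\kappa(h\xi)\,e^{i\langle\xi,u\rangle-ia_\xi\cdot z}\,\frac{\mathbf 1[X\in U_\xi]}{\Pr(X\in U_\xi)}\,d\xi.$$
Its bias is $\lesssim\eta h^{-W-1}$. Take $\eta=h^{W+2}$. Regularity of the sampler gives $|J|\lesssim h^{-C'}$, and Lemma 12 gives a polynomial rate. This completes the proof of Theorem 6. ∎

For the sharper results we use an exact inversion formula.

**Lemma 13** *Assume (2). There is $\rho>0$ with the following property. For every $\Lambda\ge1$ and bounded measurable $\Gamma$ supported in $\rho\Lambda B$, there is a function $H_\Gamma$, linear in $\Gamma$, such that for all $f\in V$, $X$ and $z$,*
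$$\mathbb E_XH_\Gamma(X,f|_X)=\int\Gamma(\xi)e^{i\langle\xi,f\rangle}d\xi,\tag{5}$$
$$|H_\Gamma|+\Lambda^{-1}|\nabla_zH_\Gamma|\lesssim\Lambda^W\|\Gamma\|_\infty,\tag{6}$$
$$\int_{2B}|H_\Gamma(X,u|_X-z)|^2du\lesssim\Lambda^{2W-r}\|\Gamma\|_\infty^2.\tag{7}$$

**Proof** Take a smooth bump $\chi\ge0$ that is positive at $(X^\circ,a^\circ)$. Make its support so small that on it $\Phi$ is a submersion, and some fixed $r$ rows of $A_X$ have least singular value bounded below. The image of $\chi\,dX\,da$ under $\Phi$ has a continuous density $w$ with $w(0)>0$. Choose $\rho$ so that $w\ge w(0)/2$ on $\rho B$.

With $p$ the density of the sampler, set
$$H_\Gamma(X,z)=\frac{\Lambda^W}{p(X)}\int_{|\Phi(X,a)|\le\rho}\frac{\Gamma(\Lambda\Phi(X,a))\,\chi(X,a)}{w(\Phi(X,a))}\,e^{i\Lambda a\cdot z}\,da.$$
Equation (1) and the definition of $w$ give (5). The amplitude is $\lesssim\|\Gamma\|_\infty$ and is supported in a fixed bounded set of $a$, which gives (6).

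For (7), write $a=(a',a'')$, where $a'$ corresponds to the $r$ chosen rows. These rows send Lebesgue measure on $2B$ to a measure of uniformly bounded density on $\mathbb R^r$. For fixed $a''$, Plancherel's theorem bounds the $L^2(2B)$ norm of the $a'$ integral by $C\Lambda^{-r/2}\|\Gamma\|_\infty$. Minkowski's inequality in $a''$ finishes the proof. ∎

**Proof of Theorem 7 and Remark 9.** Take $\Gamma=(2\pi)^{-W}\hat\kappa(h\,\cdot)$ and $\Lambda=1/(\rho h)$, and let $J(X,z;u)=\operatorname{Re}H_\Gamma(X,u|_X-z)$. Lemma 12 applies with $b=0$ and $v\lesssim h^{-(2W-r)}$. Choosing $h=n^{-1/(2+2W-r)}$ gives $\mathcal E_n\lesssim h$. By Lemma 11, $2+2W-r\le\beta+Km^{d-1}$.

By (6), perturbing the observed values by $\delta$ adds $\lesssim\delta h^{-W-1}$ to $\Delta$. Replacing $h$ by $\max(h,\delta^{1/(W+2)})$ proves the remark. ∎

**Proof of Theorem 8.** Multiply $F$ by a smooth cutoff that equals one on $B$ and is supported in $2B$. On $B$ we then have $F(f)=\int\Gamma(\xi)e^{i\langle\xi,f\rangle}d\xi$, where
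$$|\Gamma(\xi)|\lesssim(1+|\xi|)^{-W-1}\|F\|_{C^{W+1}(2B)}.$$
Split $\Gamma$ into its restriction $\Gamma_0$ to $\rho B$ and its restrictions $\Gamma_j$ to the shells $2^{j-1}\rho<|\xi|\le2^j\rho$. Apply Lemma 13 with $\Lambda=2^j$. By (6), $|H_{\Gamma_j}|\lesssim2^{-j}\|F\|_{C^{W+1}(2B)}$. So $H_F=\operatorname{Re}\sum_jH_{\Gamma_j}$ has the stated properties. ∎

## Appendix D. A Nondegenerate Quadrature Rule for Zero

We prove Lemma 11. The point set consists of parallel slices, each carrying a differently shifted coarse grid. Each grid computes the average of $f$ over its slice exactly, and the weights make these averages cancel. The shifts are chosen to make the differential of $\Phi$ surjective.

Recall $E$ and $\mathcal P_L$ from Appendix B, and note that $d'+1\le\min(d+1,E)$. Put
$$\ell=\Big\lceil\frac{2m+1}{c+d'}\Big\rceil,\qquad\sigma=d'\ell,\qquad L=c\ell+\sigma,\qquad k=E\ell+d+1.$$
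Let $\mathbb U$ denote the complex unit circle.

**Lemma 14** *There are a set $Y\subset\mathbb U^{d-1}\times\mathbb R$ of $ck$ points with distinct last coordinates, and a polynomial $\gamma:\mathbb R\to\mathbb R^c$ of degree at most $(c-1)(\sigma+1)$, such that:*

*(i) if $F\in\mathcal P_L^c$ satisfies $F=0$ and $\nabla(\gamma\cdot F)=0$ on $Y$, then $F=0$;*

*(ii) evaluation of $\mathcal P_L$ on $Y$ has rank at least $cE\ell$.*

**Proof** The set $\mathbb U^{d-1}\times\mathbb R$ is Zariski dense in $\mathbb C^d$. By (3), it contains $k$ points $(z_j,v_j)$, with distinct nonzero $v_j$, such that:

- no nonzero element of $\mathcal P_\ell$ vanishes at all of them;
- no nonzero element of $\mathcal P_{\ell+\sigma}$ vanishes together with its gradient at all of them.

For large $\tau>0$, let $Y=\{(z_j,\tau^gv_j):1\le j\le k,\ 1\le g\le c\}$. We will arrange that, as $\tau\to\infty$, the gradient conditions in group $g$ act only on channel $g$.

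For a channel $\alpha\in\{1,\dots,c\}$, define
$$b_{\alpha,g}=g\ell+\sigma\mathbf 1[g\ge\alpha]-\tfrac12,\qquad\mu_{\alpha,g}=\sum_{j=1}^{g-1}b_{\alpha,j},\qquad w_\alpha(e)=\min_{1\le g\le c}(\mu_{\alpha,g}-ge).$$
For an integer $0\le e<L$, the minimum is attained at exactly one $g$, the one with $b_{\alpha,g-1}<e<b_{\alpha,g}$. Call this block of exponents $I_{\alpha,g}$. It has length $\ell+\sigma$ if $g=\alpha$, and length $\ell$ otherwise.

Write the unknown as
$$F_\alpha(z,t)=\sum_{e<L}\tau^{w_\alpha(e)}G_{\alpha,e}(z)\,t^e,\qquad G_{\alpha,e}\in\mathcal P_1.$$
For fixed coefficients $G_{\alpha,e}$, as $\tau\to\infty$,
$$\tau^{-\mu_{\alpha,g}}F_\alpha(z,\tau^gv)\ \longrightarrow\ F_{\alpha,g}(z,v):=\sum_{e\in I_{\alpha,g}}G_{\alpha,e}(z)v^e.\tag{8}$$

Set $\gamma_\alpha(t)=\tau^{\lambda_\alpha}t^{(\alpha-1)(\sigma+1)}$, where $\lambda_1=0$ and $\lambda_{\alpha+1}=\lambda_\alpha-\alpha(\sigma+1)-\frac12$. In group $g$, the term $\gamma_\alpha F_\alpha$ has scale $\tau^{\Psi_\alpha}$, where
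$$\Psi_\alpha=\lambda_\alpha+g(\alpha-1)(\sigma+1)+\mu_{\alpha,g}.$$
The difference
$$\Psi_{\alpha+1}-\Psi_\alpha=(g-\alpha)(\sigma+1)-\tfrac12-\sigma\mathbf 1[g>\alpha]$$
is positive for $\alpha<g$ and negative for $\alpha\ge g$. So $\Psi_\alpha$ is largest only at $\alpha=g$, and
$$\tau^{-\Psi_g}(\gamma\cdot F)(z,\tau^gv)\ \longrightarrow\ v^{(g-1)(\sigma+1)}F_{g,g}(z,v).\tag{9}$$

The limits (8) and (9) hold coefficientwise. After its rows are rescaled, the linear system in (i) therefore converges to the following one: every $F_{\alpha,g}$ vanishes at all $(z_j,v_j)$, and every $F_{g,g}$ also has zero gradient there.

After division by a power of $v$, the polynomial $F_{\alpha,g}$ lies in $\mathcal P_\ell$ if $\alpha\ne g$, and in $\mathcal P_{\ell+\sigma}$ if $\alpha=g$. Thus the limiting system has only the zero solution. Its value equations for one channel form $c$ diagonal blocks, each of rank at least $E\ell$. Rank is lower semicontinuous, so (i) and (ii) hold for large $\tau$. ∎

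**Proof of Lemma 11** Write $x=(x',x_d)$. Put $z=e^{-2\pi i(m+1)x'}$ coordinatewise, and $t=\tan\pi x_d$. Sorting the frequencies of $x'$ by their residues modulo $m+1$ gives
$$f(x)=(1+t^2)^{-m}\sum_{\omega\in\{0,\dots,m\}^{d-1}}e^{2\pi i\omega\cdot x'}F^\omega(z,t),\qquad F^\omega\in\mathcal P_{2m+1}^c\subset\mathcal P_L^c.\tag{10}$$
The term $F^0$ depends only on $t$, because zero is the only multiple of $m+1$ in $[-m,m]$.

Let $X^\circ$ be the preimage of $Y$ under $x\mapsto(z,t)$. Its size is
$$|X^\circ|=(m+1)^{d-1}ck=\frac{c}{c+d'}M+O(m^{d-1}).$$
With $\Pi(t)=\prod_{y\in Y}(t-t_y)$, give each point the real weight
$$a^\circ(x)=(1+t^2)^m\,\gamma(t)/\Pi'(t).$$
The points and weights are invariant under the group of translations of $x'$ by $\frac1{m+1}\mathbb Z^{d-1}$. The summands of (10) belong to distinct characters of this group.

*The rule represents zero.* Summing over the group removes every $\omega\ne0$, so
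$$\langle\Phi(X^\circ,a^\circ),f\rangle=(m+1)^{d-1}\sum_{y\in Y}\frac{(\gamma\cdot F^0)(t_y)}{\Pi'(t_y)}.$$
The sum is a divided difference of order $ck-1$. It vanishes because
$$\deg(\gamma\cdot F^0)\le(c-1)(\sigma+1)+L-1=c(\ell+\sigma+1)-2\le ck-2.$$

*The differential is surjective.* By (1), a field $f$ is orthogonal to its image exactly when $f(x_j)=0$ and $a_j^\circ\cdot\partial_if(x_j)=0$ for all $i,j$. The complex solutions of these equations form a space invariant under the translation group. So each summand of (10) is a solution. Since $F^\omega$ vanishes on $Y$, the product and chain rules give $\nabla(\gamma\cdot F^\omega)=0$ on $Y$. Lemma 14(i) shows that every $F^\omega$ is zero.

*The rank is nearly full.* Consider one channel. For the $m^{d-1}$ residues $\omega$ with no zero entry, $F^\omega$ ranges over all of $\mathcal P_{2m+1}$ as $f$ ranges over complex fields. This space has codimension $O(1)$ in $\mathcal P_L$. By Lemma 14(ii), its evaluation on $Y$ has rank at least $ck-O(1)$. Distinct characters give independent images. Scalar evaluation on $X^\circ$ therefore has rank at least
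$$m^{d-1}(ck-O(1))=|X^\circ|-O(m^{d-1}),$$
and the rank of $A_{X^\circ}$ is $c$ times the scalar rank.

For larger $N$, append points of weight zero. Each can be chosen to raise the scalar rank by one, until that rank reaches $M$. The other two properties are unaffected. ∎

## Appendix E. Limitations

**Images** For $d=2$ we have not determined $N_1$. Theorem 6 reduces the question to the density of $S_N$, but leaves $N_1/M$ asymptotically between $c/(c+2)$ and $c/(c+1)$.

**Constants and computation** The exponent in Theorem 7 is determined only up to an additive $O(m^{d-1})$. We do not estimate how the multiplicative constants grow with the bandwidth, and they may be very large. Learning all Lipschitz maps is already expensive at full resolution. The theorems describe what coarse data contain, and we have not implemented the estimators.

**Other fields and noise** The positive results concern band-limited fields, up to the perturbations in Remark 9. Proposition 5 gives a lower bound for nonlinear families of such fields. Which architectures attain it is open, as are the optimal rates under fixed measurement noise.
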